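# The Worst-Case Cost of a Tight Third-Order Step for Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher order methods for input-affine differential inclusions replace $m$ uncertain inputs by finitely parameterized ones with the same iterated integrals. A local error of $O(h^3)$ imposes only $m(m+3)/2$ such conditions. For inputs ranging over a box, we prove that meeting them with bang-bang inputs from the same box takes $3^{m/2}$ switchings in the worst case, up to a factor polynomial in $m$. The lower bound applies to the sign changes of auxiliary inputs of any shape that stay in the box: with fewer, one step of a suitable nilpotent system has an error of order $h^2$. For inputs allowed to leave the box, the difficulty moves to the set of attainable iterated integrals. We prove that maximizing a linear function over this set, to a given number of binary digits, is PSPACE-complete. Consequently, unless the polynomial hierarchy collapses, there is a sequence of systems for which no Taylor models of size polynomial in $m$ have one-step Hausdorff error $o(h^2)$.

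## 1 Introduction

This paper studies the cost of computing one step of an uncertain nonlinear system to third order without enlarging its reachable set. We consider differential inclusions of the input-affine form

$$\dot x=f(x)+\sum_{i=1}^m g_i(x)v_i(t),\qquad x(0)=\bar x,\qquad |v_i(t)|\le 1, \tag{1}$$

with $C^2$ vector fields, and write $R(h)$ for the reachable set at time $h$.

Živanović Gonzalez, Collins, Geretti, Bresolin and Villa [18] enclose $R(h)$ by replacing $v$ with a finitely parameterized auxiliary input $w$. They show that the two solutions differ by $O(h^3)$ when $v$ and $w$ share $m(m+3)/2$ iterated integrals, which we call *moments*. They allot one parameter to each moment.

That estimate is one-sided: every true solution is close to an auxiliary one. For the enclosure to be *tight*, meaning within Hausdorff distance $O(h^3)$ of $R(h)$, the converse is also needed. One way to obtain it is to keep $w$ in the box $[-1,1]^m$. Another is to let $w$ overshoot the box, but restrict its parameters so that its moments are those of a true input. For a single input, [18] takes the second way, and the exact domain is described by two parabolas.

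We ask how far either way extends to many inputs, and obtain the following answers.

- Let $N(m)$ be the least number of switchings with which bang-bang inputs reproduce the moments of all inputs in the box. Then
$$3^{\lfloor (m-1)/2\rfloor}\le N(m)\le Cm^8\,3^{m/2}$$
for an absolute constant $C$. Thus $N(m)^{1/m}\to\sqrt3$. The lower bound is also necessary for the sign changes of any family in the box that achieves local error $o(h^2)$ on all systems (Theorems 7 and 9).
- Maximizing a linear function over the exact moment domain, to a given number of digits, is PSPACE-complete (Theorem 12). Unless the polynomial hierarchy collapses, this excludes tight Taylor models of polynomial size for general systems, however they are constructed (Theorem 13).

### 1.1 Approach Used

The moments contain the integral of each input against the primitives of the others. Maximizing a linear function of them can therefore force each input to be close to the sign of a chosen combination of earlier primitives. We call such an arrangement a *cascade*. Two further inputs can triple the number of switchings in a cascade, which gives the lower bound.

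For the upper bound we show that two inputs can do essentially no more than this. A second-variation argument then shows that an optimal input behaves like a cascade on each of polynomially many time intervals.

Finally, a cascade with polynomially many inputs can use its exponentially many switchings to evaluate a quantified Boolean formula. This gives the complexity results.

### 1.2 Related Works

Schemes based on iterated integrals were developed by Grüne and Kloeden [5] from the Fliess expansion [4]. Krastanov and Veliov [8] treated two non-commuting fields through an explicit parameterization of the reachable set of the Brockett integrator. Our results measure the cost of such a parameterization for box-bounded inputs as $m$ grows.

The finiteness of $N(m)$ follows from the method of Stoll [15] for two-step nilpotent groups; see also [3]. It gives $2^m$ times a polynomial, and we recall it in Lemma 1. Explicit switching bounds for few inputs appear in [10, 13]. We know of no earlier superpolynomial lower bound for $N(m)$, nor of an upper bound with base less than two.

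Leipold and Vallentin [9], using a formula of Haim-Kislev [6], proved NP-hardness of a related area maximization problem, the computation of the symplectic capacity of a polytope. Kawamura [7] proved PSPACE-completeness for differential equations with general polynomial-time computable Lipschitz right-hand sides. Our hard systems have affine vector fields and are nilpotent of step two.

Several other ideas are borrowed. The variation of switching times follows Agrachev and Gamkrelidze [1]. Lemma 2 is a weak form of a lemma of Goemans, reported in [11]. Multiplying oscillations layer by layer is familiar from neural networks [16], and erasing intermediate results by recomputing them is due to Bennett [2].

Section 2 fixes the notation and recalls two lemmas. Section 3 proves the bounds on switchings, and Section 4 treats the moment domain and Taylor models. Section 5 discusses the scope of the results.

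## 2 Preliminaries

An input is *admissible* if it is a measurable map $v:[0,1]\to[-1,1]^m$. On a step of length $h$ it is applied as $v(t/h)$, and $\phi_h(v)$ denotes the resulting endpoint. Put $v_0=1$, $\hat v_i(t)=\int_0^t v_i$ and $\|v\|_1=\sum_{i\ge1}\int|v_i|$. Integrals without limits are over $[0,1]$.

The *moments* of $v$ are

$$\sigma(v)=\Big(\big(\hat v_i(1)\big)_{1\le i\le m},\ \big(\textstyle\int v_i\hat v_j\big)_{0\le j<i\le m}\Big)\in\mathbb R^D,\qquad D=\frac{m(m+3)}2 .$$

The *moment domain* $S_m$ is the set of moments of admissible inputs. Weak-\* convergence of admissible inputs implies uniform convergence of their primitives. Hence $\sigma$ is weak-\* continuous and $S_m$ is compact. The map $\sigma$ is also Lipschitz for $\|\cdot\|_1$.

With $g_0=f$, the Fliess expansion reads

$$\phi_h(v)=\bar x+h\sum_{i=0}^m g_i(\bar x)\hat v_i(1)+h^2\sum_{i,j=0}^m Dg_i(\bar x)g_j(\bar x)\int v_i\hat v_j+O(h^3), \tag{2}$$

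uniformly over admissible $v$. The displayed terms are polynomials in $\sigma(v)$, because

$$\int v_i\hat v_j+\int v_j\hat v_i=\hat v_i(1)\hat v_j(1). \tag{3}$$

The linear functions of the moments are exactly the functionals

$$F(v)=\sum_{i=1}^m\int v_i\,\ell_i[v],\qquad \ell_i[v](t)=c_i+\sum_{j=0}^{i-1}a_{ij}\hat v_j(t). \tag{4}$$

A *bang-bang* input is a step function with values in $\{\pm1\}^m$. A *switching* is a pair $(i,t)$ such that $v_i$ jumps at $t$, and its *direction* is $v_i(t+)$. The bang-bang inputs with at most $N$ switchings form a compact set in $L^1$. By definition, $N(m)$ is the least $N$ for which $\sigma$ maps this set onto $S_m$.

**Lemma 1 (after Stoll).** *An admissible input $v$ can be replaced on any interval $J$ by a bang-bang input without changing $\sigma(v)$, $\int_Jv$ or $\int_Jtv$.*

*Proof.* These quantities depend on $v|_J$ only through its own moments, after rescaling $J$. We may therefore take $J=[0,1]$. Bang-bang inputs are weak-\* dense. By compactness it suffices to match each of them by one with at most $(D+1)2^m$ constant pieces.

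Choose a matching input with the fewest pieces. Let these have lengths $\tau_k$ and values $e^k$, with $e^k_0=1$. Then

$$\int(v_i\hat v_j-v_j\hat v_i)=\sum_{k>l}\tau_k\tau_l\,(e_i^ke_j^l-e_j^ke_i^l).$$

Suppose one value occurs on at least $D+2$ pieces, and vary their lengths with the sum fixed. Then $\hat v(1)$ is unchanged, and products of two varied lengths have coefficient zero above. By (3), $\sigma$ is affine on this space of dimension at least $D+1$, so it is constant along a line. Following the line until a length vanishes contradicts minimality. ∎

**Lemma 2 (after Goemans).** *For $a\in\mathbb R^m$, the nonzero numbers $|a\cdot e|$ with $e\in\{\pm1\}^m$ lie in at most $2m^3$ of the intervals $[2^k,2^{k+1})$, $k\in\mathbb Z$.*

*Proof.* Let $W(s)$ be the span of the sign vectors $e$ with $|a\cdot e|\le s$. Given $e$ with $a\cdot e\neq0$, take the least $s$ with $e\in W(s)$. Then $0<s\le|a\cdot e|$, and $s$ is one of at most $m$ points at which $\dim W$ jumps.

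By Cramer's rule, the coordinates of $e$ in a basis chosen from the generators of $W(s)$ have modulus at most $m!$. Hence $s\le|a\cdot e|\le m\cdot m!\,s\le2^{m^2}s$. Each such range meets at most $m^2+1$ of the intervals. ∎

## 3 The Number of Switchings

### 3.1 Cascades

**Definition 3.** A *cascade* is a bang-bang input $v$, together with functions $\ell_i$ as in (4), such that each $\ell_i[v]$ has finitely many zeros and $v_i=\operatorname{sign}\ell_i[v]$. A number $K\ge1$ is a *bound* for it if all $|c_i|,|a_{ij}|\le K$ and

$$\operatorname{meas}\{t:|\ell_i[v](t)|\le\delta\}\le K\delta\qquad\text{for all }i\text{ and all }\delta>0 .$$

Every cascade has a bound, since the functions $\ell_i[v]$ are piecewise linear.

Call a function *available* if it lies in the span of $1,t,\hat v_1,\dots,\hat v_m$. The sign of an available function with finitely many zeros can be appended to the cascade as a new input. Finiteness of the zero set can always be arranged by adding an arbitrarily small constant.

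The next lemma shows that one linear function of the moments nearly determines a cascade.

**Lemma 4.** *Let $v$ be a cascade with bound $K$, let $0<\varepsilon\le1$ and let $|d_i|\le1$. Every admissible maximizer $w$ of*

$$F_{\varepsilon,d}(w)=\sum_{i=1}^m\varepsilon^i\int w_i\,\ell_i[w]+\varepsilon^{m+1}\sum_{i=1}^m d_i\hat w_i(1)$$

*satisfies $\|w-v\|_1\le m\varepsilon(1+2K^2)^m$.*

*Proof.* With the other components fixed, $F_{\varepsilon,d}$ is affine in $w_i$. The coefficient of $w_i(t)$, divided by $\varepsilon^i$, is

$$\ell_i[w](t)+\sum_{k>i}\varepsilon^{k-i}a_{ki}\int_t^1w_k+\varepsilon^{m+1-i}d_i .$$

This differs from $\ell_i[v](t)$ by at most $KE_i$, where $E_i=m\varepsilon+\sum_{j<i}\int|w_j-v_j|$. By maximality, $w_i=v_i$ almost everywhere on the set where $|\ell_i[v]|>KE_i$. Hence $\int|w_i-v_i|\le2K^2E_i$ and $E_{i+1}\le(1+2K^2)E_i$. Since $E_1=m\varepsilon$, the claim follows. ∎

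### 3.2 Lower bound

We maintain two available functions near all switchings of the last input. Up to a common alternating sign, one is a local coordinate and the other is the constant one. Put $\chi_k=(-1)^{k-1}$.

**Definition 5.** An *$(M,\delta)$-pattern* of a cascade consists of available functions $Z,Y$, a scale $\eta>0$ and points $z_1<\dots<z_M$ such that:

- the last input is $\operatorname{sign}Z$;
- the *windows* $[z_k-5\eta,z_k+5\eta]$ are disjoint subsets of $[0,1]$;
- $|\chi_kZ(z_k+\eta\tau)-\tau|\le\delta$ and $|\chi_kY(z_k+\eta\tau)-1|\le\delta$ for all $k$ and $|\tau|\le5$;
- $|Z|\ge4$ outside the windows, and $|Y|\le1+\delta$ on $[0,1]$.

If $\delta\le1$, the last input switches in every window.

**Lemma 6.** *For all $n\ge0$ and $\delta>0$, some cascade with $2n+1$ inputs has a $(3^n,\delta)$-pattern.*

*Proof.* For $n=0$ take $Z=10t-5$, $Y=1$, $z_1=1/2$ and $\eta=1/10$.

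It now suffices to turn an $(M,\delta)$-pattern with small $\delta$ into a $(3M,O(\sqrt\delta))$-pattern by appending two inputs. The implied constants and the required smallness of $\delta$ will depend only on $M$. Below, $\delta_1,\delta_2\in[0,\delta]$ are chosen to make the relevant zero sets finite.

In the $k$th window use the coordinate $s=(t-z_k)/\eta-1\in[-6,4]$. Let $u=\operatorname{sign}Z$, and append

$$u'=\operatorname{sign}(Z-2Y+\delta_1).$$

Outside the windows, $u'=u$. In the $k$th window, $\chi_ku=\operatorname{sign}(s+1)$ and $\chi_ku'=\operatorname{sign}(s-1)$, except on a set of $s$ of measure $O(\delta)$.

The available function

$$P=\frac{\hat u-\hat u'}{2\eta}-1$$

starts at $-1$ and is constant between windows. It changes by $2\chi_k+O(\delta)$ across the $k$th window. Since the $\chi_k$ alternate, $|P|\le1+O(\delta)$ everywhere. In the $k$th window,

$$\chi_kP=\operatorname{cl}(s)+O(\delta),\qquad \operatorname{cl}(s)=\max(-1,\min(1,s)).$$

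Next put $Z_1=Z-Y-2P+\delta_2$ and append $u''=\operatorname{sign}Z_1$. Outside the windows, $|Z_1-Z|\le3+O(\delta)$, so $u''=u$ and $|Z_1|\ge1/2$ there. In the $k$th window,

$$\chi_kZ_1=\zeta(s)+O(\delta),\qquad \zeta(s)=s-2\operatorname{cl}(s).$$

The function $\zeta$ vanishes at $-2,0,2$, with slopes $1,-1,1$. Moreover $|\zeta(s)|$ is the distance from $s$ to these three points. Thus each crossing has become three.

It remains to rebuild $Y$. The available function

$$B=\frac1\eta\Big(\hat u''-\frac{\hat u+\hat u'}2\Big)$$

is constant between windows. Apart from a set of measure $O(\delta)$, the derivative $\chi_k\,dB/ds$ equals $2,1,-1,-2$ on the four consecutive unit intervals of $[-2,2]$. It is zero on the rest of the window.

Hence $B=O(\delta)$ outside the windows, and $\chi_kB=b(s)+O(\delta)$ inside. Here $b$ is $2$-Lipschitz, $0\le b\le3$, $b(0)=3$ and $b(\pm2)=0$. Put $Y_1=Y-\frac23B$. Then $|Y_1|\le1+O(\delta)$ everywhere, and at $s=-2,0,2$ the function $\chi_kY_1$ equals $1,-1,1$ up to $O(\delta)$.

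Let $\rho=\sqrt\delta$. Take the functions $Z_1/\rho$ and $Y_1$, the scale $\rho\eta$, and the $3M$ centers given by $s=-2,0,2$. Their signs $\chi_k,-\chi_k,\chi_k$ alternate as required. For $5\rho<1$ the new windows are disjoint, and the errors in them are $O(\delta/\rho+\rho)$. Outside them,

$$|Z_1|\ge\min\big(\tfrac12,\,5\rho-O(\delta)\big)\ge4\rho .$$

This is a $(3M,O(\sqrt\delta))$-pattern. ∎

We say that a function *changes sign fewer than $M$ times* if $[0,1]$ splits into at most $M$ intervals, on each of which it is almost everywhere nonnegative or almost everywhere nonpositive.

**Theorem 7.** *Let $m\ge1$ and $M=3^{\lfloor(m-1)/2\rfloor}$. There are a system (1) on $\mathbb R^{m+2}$ with affine vector fields, an admissible input $v^*$ and constants $\kappa_m>0$, $r_m>1$ with the following property. If $w$ is measurable and, for every $i$,*

- *$|w_i|\le r_m$, and*
- *$w_i$ changes sign fewer than $M$ times,*

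*then $\|\phi_h(v^*)-\phi_h(w)\|\ge\kappa_mh^2$ for $0<h\le1$. Moreover, $N(m)\ge M$.*

*Proof.* Lemma 6 gives a cascade $v$ with $m$ inputs, one of which has at least $M$ switchings. For even $m$, append a constant input.

Let $\mathcal W$ be the set of admissible inputs all of whose components change sign fewer than $M$ times. It is weak-\* compact, as one sees by passing to a subsequence along which the division points converge and the signs are fixed.

The set $\mathcal W$ has positive $L^1$ distance from $v$. Indeed, choose disjoint neighborhoods of a common small radius around $M$ switchings of the oscillating component. For $w\in\mathcal W$, one of them contains no division point, and it contributes at least its radius to $\|w-v\|_1$.

By Lemma 4 we can fix $\varepsilon$ so that $F=F_{\varepsilon,0}$ has no maximizer in $\mathcal W$. Let $v^*$ be a maximizer over all admissible inputs. By compactness,

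$$\theta=F(v^*)-\max_{\mathcal W}F>0 .$$

In particular $\sigma(v^*)\notin\sigma(\mathcal W)$, so $N(m)\ge M$.

For $w$ as in the statement, $w/r_m\in\mathcal W$. Also $F(w)-F(w/r_m)\to0$ uniformly as $r_m\to1$. Fix $r_m>1$ so that $F(v^*)-F(w)\ge\theta/2$ for all such $w$. Consider the system

$$\dot x_0=1,\qquad\dot x_i=v_i\quad(1\le i\le m),\qquad\dot x_{m+1}=\sum_{i=1}^m\varepsilon^i\sum_{j=0}^{i-1}a_{ij}x_jv_i,$$

started at the origin. Its endpoint $x=\phi_h(w)$ satisfies

$$F(w)=h^{-2}x_{m+1}+h^{-1}\sum_{i=1}^m\varepsilon^ic_ix_i .$$

For $h\le1$ the right side is a linear function of $x$ with norm $O(h^{-2})$. This gives the stated distance. ∎

For example, suppose the auxiliary inputs stay in the box and each component consists of $L$ polynomial pieces of degree at most $d$. A local error of $o(h^2)$ on this system requires $L(d+1)>3^{\lfloor(m-1)/2\rfloor}$, even if the breakpoints are free.

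### 3.3 Upper bound

We first count switchings in an input that behaves like a cascade.

**Lemma 8.** *Let $w$ be bang-bang on an open interval, and let $s_i(e)$ be affine functions depending only on $e_1,\dots,e_{i-1}$. Suppose that every switching $(i,t)$, with direction $\omega$, satisfies $\omega s_i(w(t-))>0$ or $\omega s_i(w(t+))>0$. Then $w$ has at most $\frac32\,3^{m/2}$ switchings.*

*Proof.* List the switchings in order of time. Insert simultaneous ones in increasing order of $i$. Place each before all those already inserted at that time if the first alternative holds, and after all of them otherwise. We obtain a sequence of single flips in which coordinate $i$ always flips to the sign of the current value of $s_i$.

Let $T_k$ count the flips of the first $k$ coordinates. They cut the sequence into $T_k+1$ blocks. Put $i=k+1$ and $j=k+2$. Within a block $s_i$ is constant, so $i$ flips at most once. Coordinate $j$ flips at most once on each side of that flip.

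Let $\theta$ be the sign of the coefficient of $e_i$ in $s_j$, with $\theta=1$ if the coefficient is zero. Put $\varphi=\theta e_ie_j$. Each flip of $i$ or $j$ reverses $\varphi$, and other flips preserve it.

If a block contains three flips $j,i,j$, the middle one moves $s_j$ across zero. The final value of $e_j$ then equals the final value of $\theta e_i$, so $\varphi$ goes from $-1$ to $1$ over the block. In every case, the number of flips of $i$ and $j$ in a block is therefore at most $2+\frac12\Delta\varphi$, where $\Delta\varphi$ is the change of $\varphi$.

Summing over the blocks gives $T_{k+2}-T_k\le2(T_k+1)+1$, that is,

$$T_{k+2}+\tfrac32\le3\big(T_k+\tfrac32\big).$$

Since $T_0=0$ and $T_1\le1$, the bound follows. ∎

**Theorem 9.** *There is an absolute constant $C$ such that $N(m)\le Cm^8\,3^{m/2}$ for all $m\ge1$.*

*Proof.* Fix $z\in S_m$ and a large integer $q$. Divide $[0,1]$ into $q$ equal *cells*, and let $\gamma(t)=2^{k-2q}$ on the $k$th cell. This small perturbation will remove degenerate switchings. All counting constants below are absolute, and in particular independent of $q$.

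*Step 1: an optimal input.* Let $w$ maximize

$$\Phi(u)=-\tfrac12|\sigma(u)-z|^2+\sum_{i=1}^m\int\hat\gamma\,u_i$$

over admissible $u$, where $|\cdot|$ is the Euclidean norm. By Lemma 1, applied in each cell, we may take $w$ bang-bang. Comparison with an input whose moments are $z$ gives

$$|\sigma(w)-z|^2\le4m\,2^{-q}. \tag{5}$$

Write the functional $u\mapsto\langle z-\sigma(w),\sigma(u)\rangle$ in the form (4). Extend its coefficients by $a_{ij}=-a_{ji}$ for $1\le i,j\le m$. Direct expansion gives

$$\Phi(w+\xi)-\Phi(w)=\sum_i\int p_i\xi_i+\sum_{1\le j<i}a_{ij}\int\xi_i\hat\xi_j-\tfrac12|\sigma(w+\xi)-\sigma(w)|^2, \tag{6}$$

where $p_i(t)=\hat\gamma(t)+\ell_i[w](t)+\sum_{j>i}a_{ji}\int_t^1w_j$. Each $p_i$ is continuous and piecewise linear, with

$$\dot p_i=\gamma+L_i(w),\qquad L_i(e)=a_{i0}+\sum_{j=1}^m a_{ij}e_j .$$

First-order optimality gives $p_iw_i\ge0$. At a switching $(i,t)$ with direction $\omega$ we therefore have $p_i(t)=0$ and $\omega\dot p_i(t\pm)\ge0$. The larger of these two numbers is called the *speed* $\lambda$ of the switching.

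*Step 2: discarding a few cells.* Call the nonzero numbers among $|L_i(e)|$, $e\in\{\pm1\}^m$, and $3m|a_{ij}|$ *critical*. Call a cell *bad* if some critical number lies in $[\gamma/2,2\gamma]$ there. Since $a_{ii}=0$, Lemma 2 applies to each $L_i$, and there are $O(m^4)$ bad cells.

Removing the closed bad cells from $(0,1)$ leaves $O(m^4)$ open intervals, called *runs*. As $\gamma$ doubles from cell to cell, each critical number is either greater than $2\gamma$ throughout a given run or less than $\gamma/2$ throughout it.

For a switching in a run, let $e$ and $\gamma$ be the values of $w$ and $\gamma$ on a side where the speed is attained. Then $\lambda=\omega(L_i(e)+\gamma)=|L_i(e)+\gamma|$. There are two kinds of switching.

1. $|L_i(e)|>2\gamma$ throughout the run. Then $\omega L_i(e)>0$ and $\frac12|L_i(e)|\le\lambda\le\frac32|L_i(e)|$.
2. $|L_i(e)|<\gamma/2$ throughout the run. Then $\omega=1$ and $\gamma/2<\lambda<3\gamma/2$.

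In particular, all speeds in runs are positive.

*Step 3: conflicts.* Two switchings $(i,t)$ and $(j,t')$ in the same run, with speeds $\lambda$ and $\lambda'$, form a *conflict* if

$$\lambda\lambda'<9m^2a_{ij}^2 .$$

This forces $i\ne j$. The *span* of the conflict is the closed interval between $t$ and $t'$. We assign to each conflict a *type* $(i,j,\alpha,\beta)$ satisfying

$$\lambda\le\alpha,\qquad\lambda'\le\beta,\qquad\alpha\beta\le18m^2a_{ij}^2 . \tag{7}$$

Suppose one of the switchings, say $(i,t)$, is of the first kind. Let $\alpha$ be the power of two with $\alpha/2<\lambda\le\alpha$, and let $\beta=18m^2a_{ij}^2/\alpha$. By Lemma 2, there are $O(m^3)$ possible values of $\alpha$ for each $i$.

Suppose both are of the second kind. The critical number $3m|a_{ij}|$ cannot be less than $\gamma/2$ on the run, since there would then be no conflict. It is therefore greater than $2\gamma$, and we take $\alpha=\beta=3m|a_{ij}|$.

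Altogether there are $O(m^5)$ types.

*Step 4: few conflicts have disjoint spans.* Suppose that $24m(D+1)$ conflicts of one type have pairwise disjoint spans. Divide them, in order of time, into $D+1$ groups, each consisting of four quarters of $6m$ conflicts. Select the switching of $w_i$ from each conflict in a first or third quarter, and that of $w_j$ from each of the others.

Moving a switching by $|\theta|/2$ to the appropriate side changes the integral of its component by any prescribed small amount $\theta$, of either sign. Let $y\in\mathbb R^{D+1}$ be a unit vector and let $s>0$ be small. In the four quarters of group $k$, prescribe for each selected switching the respective amounts

$$\frac{sy_k}{\sqrt\alpha},\qquad\frac{\nu sy_k}{\sqrt\beta},\qquad-\frac{sy_k}{\sqrt\alpha},\qquad-\frac{\nu sy_k}{\sqrt\beta},\qquad\text{where }\nu=-\operatorname{sign}a_{ij}.$$

For small $s$ the resulting input $w+\xi$ is admissible. We estimate the three terms of (6).

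Near a switching at $t$ with speed $\lambda$, the modulus of the corresponding function $p$ is at most $\lambda$ times the distance to $t$. Moving the switching thus contributes at least $-\lambda\theta^2/4$ to the first term. By (7), that term is at least $-6ms^2$.

Both $\hat\xi_i$ and $\hat\xi_j$ return to zero after each group. Whichever of $i,j$ is larger, the second term therefore equals

$$a_{ij}\int\xi_i\hat\xi_j=\frac{|a_{ij}|(6m)^2s^2}{\sqrt{\alpha\beta}}\ge6\sqrt2\,ms^2 .$$

The linear part of $\sigma(w+\xi)-\sigma(w)$ integrates $\xi$ against Lipschitz functions, and the remaining part is $O(s^2)$. Hence the difference equals $sAy+O(s^2)$ for a fixed $D\times(D+1)$ matrix $A$. Choose $y\in\ker A$. The third term is then $O(s^4)$.

Thus $\Phi(w+\xi)>\Phi(w)$ for small $s$, a contradiction. Summing over types, every family of conflicts with disjoint spans has $O(m^8)$ members.

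*Step 5: counting between conflicts.* Repeatedly mark the earliest right endpoint of a span that contains no marked point. The spans chosen are disjoint, so $O(m^8)$ marked points meet all spans. Removing these points from the runs leaves $O(m^8)$ open intervals containing no conflict.

Let $J$ be one of them. For each component that switches in $J$, let $\mu_i>0$ be its least speed there. Order the components by putting those that do not switch first, and the others by decreasing $\mu_i$. If $i$ switches and $j$ comes after $i$, the absence of conflicts gives

$$3m|a_{ij}|\le\sqrt{\mu_i\mu_j}\le\mu_i. \tag{8}$$

Put $\gamma^*=\max_J\gamma$ and

$$s_i(e)=\gamma^*+a_{i0}+\sum_{j\text{ before }i}a_{ij}e_j .$$

At every switching in $J$, with $e$ as in Step 2, we have $\omega(L_i(e)+\gamma^*)\ge\lambda/3$. For the first kind, the left side is at least $|L_i(e)|/2$. For the second kind it is at least $\lambda$, since $\omega=1$. By (8), the terms of $L_i(e)$ omitted from $s_i(e)$ have total modulus at most $(m-1)\mu_i/(3m)<\lambda/3$. Hence $\omega s_i(e)>0$, and Lemma 8 applies on $J$.

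Finally, replace $w$ by $(1,\dots,1)$ on the bad cells. Each endpoint of an interval $J$ carries at most $m$ switchings. The new input $\tilde w$ therefore has at most $Cm^8\,3^{m/2}$ switchings, and $\|\tilde w-w\|_1=O(m^5/q)$. By (5), $\sigma(\tilde w)\to z$ as $q\to\infty$. Compactness gives a bang-bang input with moments $z$ and the same bound on switchings. ∎

**Corollary 10.** *For every system (1) with $C^2$ fields, the endpoints of the bang-bang inputs with at most $Cm^8\,3^{m/2}$ switchings lie in $R(h)$ and approximate it with Hausdorff error $O(h^3)$.*

*Proof.* Combine Theorem 9 with (2) and (3). ∎

## 4 The Moment Domain

Theorem 7 does not restrict auxiliary inputs that overshoot the box by a fixed factor, as those of [18] do. We now examine the domain $S_m$ to which their moments would have to be confined.

### 4.1 Evaluating formulas with cascades

**Lemma 11.** *Given a quantified Boolean formula with truth value $\psi_0\in\{0,1\}$, one can compute in polynomial time the rational coefficients of a cascade $v$, a bound $K$ for it, and numbers $d_i\in\{0,\pm\frac12\}$ such that $\sum_id_i\hat v_i(1)=\psi_0/8$.*

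*Proof.* Write the formula as $Q_1y_1\cdots Q_ny_n\,\psi_n(y)$ with $n\ge1$ and $y_k=\pm1$. Let $\psi_k(y_1,\dots,y_k)\in\{0,1\}$ be the value of the part following the $k$th quantifier.

A *$j$-interval* is a dyadic interval of length $2^{-j}$. Let $r_j(t)$ be $1$ or $-1$ according as the $j$th binary digit of $t$ is $0$ or $1$. On each $j$-interval, let $\Delta_j$ be the tent that vanishes at the ends and equals $1$ at the midpoint. Put $\Theta_j=r_{j+1}\Delta_{j+1}$. A step function is a *signal* if its primitive is available.

We use three operations, each of which appends a bounded number of inputs.

*(a) Thresholds.* Suppose that $G\Delta_j$ is available, where $G=\pm1$ is constant on $j$-intervals. For $0<\theta<1$ we obtain the signals

$$G=\operatorname{sign}(G\Delta_j),\qquad G\,\mathbf 1_{\Delta_j>\theta}=\tfrac12\big[\operatorname{sign}(G\Delta_j-\theta)+\operatorname{sign}(G\Delta_j+\theta)\big].$$

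The functions $\Theta_j$ and $\Theta_{j+1}$ vanish at the ends of every $j$-interval, and almost everywhere

$$\dot\Theta_j=2^{j+2}\big(1-2\cdot\mathbf 1_{\Delta_j>1/2}\big),\qquad\dot\Theta_{j+1}=2^{j+3}\big(1-2\cdot\mathbf 1_{1/4<\Delta_j<3/4}\big).$$

So $G\Theta_j$ and $G\Theta_{j+1}$ can be made available.

*(b) Signs.* Suppose that $H\Theta_j$ is available, where $H$ is constant on $j$-intervals and takes odd integer values. Appending $\operatorname{sign}(H\Theta_j)=r_{j+1}\operatorname{sign}H$ makes $(\operatorname{sign}H)\Delta_j$ available, since $\dot\Delta_j=2^{j+1}r_{j+1}$.

Start with the input $\operatorname{sign}(1-2t)$, which provides $\Delta_0$. Together, (a) and (b) turn $G\Delta_j$ into $G\Delta_{j+1}$. They thus provide all $\Delta_j$ and all $\Theta_{j-1}=r_j\Delta_j$ for $1\le j\le2n$, and then all $r_j\Delta_{2n}$. This uses $O(n^2)$ inputs.

Taking $H=G_1+G_2-1$ in (b) implements conjunction, and negation is a change of sign. Hence $G\Delta_{2n}$ can be made available for any Boolean circuit $G$ in $r_1,\dots,r_{2n}$, at a bounded cost per gate.

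Now set

$$y_k=r_{2k},\qquad\pi_k=r_1r_3\cdots r_{2k-1},\qquad\Pi_k=\mathbf 1_{\Delta_{2k}>7/8},$$

with $\pi_0=1$. Thus $\Pi_k$ is a pulse on the central eighth of each $2k$-interval. Applying (a) to $G=\pi_n$ and $G=\pi_n(2\psi_n-1)$ gives the signals $\pi_n\Pi_n$ and $\pi_n\psi_n\Pi_n$.

*(c) Quantifiers.* Suppose that $\pi_k\psi\Pi_k$ is a signal, where $\psi\in\{0,1\}$ is a function of $y_1,\dots,y_k$. Write $\psi_\pm$ for its values at $y_k=\pm1$. Let $\Psi$ be $8\cdot4^k$ times the primitive of this signal.

A $(2k-2)$-interval contains four pulses. Across them, $\pi_{k-1}\Psi$ changes successively by

$$\psi_+,\quad\psi_-,\quad-\psi_+,\quad-\psi_- .$$

Hence $\Psi$ vanishes at the ends of every such interval, and $0\le\pi_{k-1}\Psi\le\psi_++\psi_-$ inside. The upper bound is attained between the second and third pulses, a stretch that contains the pulse of $\Pi_{k-1}$.

The available function $\mu=\frac{11}2-4\Delta_{2k-2}$ is at least $3/2$, and is less than $2$ exactly where $\Pi_{k-1}=1$. Therefore

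$$\tfrac12\big[\operatorname{sign}(\Psi-\mu)+\operatorname{sign}(\Psi+\mu)\big]=\pi_{k-1}\,\psi_+\psi_-\,\Pi_{k-1}$$

almost everywhere, and two inputs make this a signal.

For $k=n,\dots,1$, apply (c) first to $\psi=1$. Then apply it to $\psi_k$ if $Q_k=\forall$, or to $1-\psi_k$ if $Q_k=\exists$. After a subtraction in the latter case, we have the signals $\pi_{k-1}\Pi_{k-1}$ and $\pi_{k-1}\psi_{k-1}\Pi_{k-1}$. At the end, $\psi_0\Pi_0=\sum_id_iv_i$ with $d_i\in\{0,\pm\frac12\}$, and its integral is $\psi_0/8$.

Each function whose sign was appended is a constant plus a combination of boundedly many primitives. Its coefficients are explicit dyadic rationals of modulus $O(4^n)$. Its corners lie in $2^{-2n-4}\mathbb Z$, and all its slopes have modulus at least one. In (c) this holds because $\dot\Psi\in\{0,\pm8\cdot4^k\}$ and $\dot\mu=\pm2\cdot4^k$. Thus a fixed multiple of $4^n$ is a bound for the cascade. ∎

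### 4.2 Linear optimization over the domain

**Theorem 12.** *Consider the following problem. Given*

- *the rational coefficients of a functional $F$ as in (4), and*
- *an integer $k$ in unary,*

*compute the maximum of $F$ over admissible inputs to within $2^{-k}$. This problem is solvable in polynomial space, and it is PSPACE-hard under polynomial-time reductions making two queries.*

*Proof.* Deciding quantified Boolean formulas is PSPACE-complete [14]. Given a formula, take $v$, $K$ and $d$ from Lemma 11. Choose a dyadic $\varepsilon>0$, with polynomially many digits, such that $m\varepsilon(1+2K^2)^m\le1/32$.

Let $w^0$ and $w^1$ maximize $F_{\varepsilon,0}$ and $F_{\varepsilon,d}$ respectively. Evaluating each functional at the other's maximizer gives

$$\sum_id_i\hat w^0_i(1)\le\frac{\max F_{\varepsilon,d}-\max F_{\varepsilon,0}}{\varepsilon^{m+1}}\le\sum_id_i\hat w^1_i(1).$$

By Lemma 4, both outer terms are within $1/64$ of $\psi_0/8$. Knowing the two maxima to within $\varepsilon^{m+1}/64$ therefore determines $\psi_0$.

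For the space bound, divide $[0,1]$ into $2^q$ equal cells. Given an admissible $v$, choose a constant sign for each $w_i$ on each cell in turn, keeping $|\hat w_i-\hat v_i|\le2^{-q}$ at the grid points. Integration by parts shows that each moment changes by $O(2^{-q})$. So it suffices to maximize over these grid inputs, with $q$ polynomial in the size of the instance.

A nondeterministic machine can guess such an input cell by cell, storing only a counter and the running moments. It then tests whether $F$ exceeds a given rational. Nondeterministic polynomial space equals PSPACE [12], and bisection completes the computation. ∎

### 4.3 Size of Taylor models

A *Taylor model set* is the image of a cube $[-1,1]^p$ under a polynomial map with real coefficients, plus an interval box. Its *size* is the sum of $p$, the degree and the number of nonzero terms.

Tight enclosures of size $2^{O(m)}$ exist, for state dimension polynomial in $m$. Indeed, take the least $k$ with $2^k>N(m)$ and use step inputs with $2^k$ pieces and free values in the box. Obtain the lengths by $k$ rounds of splitting, each split having its own ratio $(1+a):(1-a)$ with $|a|\le1$. The moments form a polynomial map of size $2^{O(m)}$ from a cube onto $S_m$. Substituting it in (2) and adding a box of radius $O(h^3)$ gives the enclosure.

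For the lower bound, let $R_m(h)$ be the reachable set from the origin of the following system on $\mathbb R^{D+1}$:

$$\dot x_0=1,\qquad\dot x_i=v_i,\qquad\dot x_{ij}=x_jv_i\qquad(0\le j<i\le m). \tag{9}$$

**Theorem 13.** *Suppose that for every $m$ and all small $h>0$ there is a Taylor model set $T_m(h)$ such that*

- *its size is bounded by a polynomial in $m$, independently of $h$, and*
- *for each fixed $m$, its Hausdorff distance from $R_m(h)$ is $o(h^2)$ as $h\to0$.*

*Then $\mathrm{PSPACE}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$, and the polynomial hierarchy collapses.*

*Proof.* Absorb the interval box into $D+1$ further parameters. Drop $x_0$, divide each $x_i$ by $h$, and divide each $x_{ij}$ by $h^2$. This maps $R_m(h)$ onto $S_m$. Taking $h$ small, we obtain for all $m$ and $k$ a polynomial map $P_{m,k}$ whose image is within Hausdorff distance $2^{-k}$ of $S_m$. Its size is polynomial in $m$.

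Let $P_{m,k}$ have $p$ parameters and degree $d$. Its components are bounded by $2$ on the cube. Markov's inequality states that $\|P'\|_\infty\le d^2\|P\|_\infty$ on $[-1,1]$ for polynomials of degree at most $d$. Applied repeatedly in each variable, it bounds the coefficients of $P_{m,k}$ by $2d^{2dp}$.

We can therefore round the coefficients to rationals with polynomially many digits in $m+k$, changing the image by at most $2^{-k}$. The logarithm of the Lipschitz constant is also polynomially bounded. With the same additional error, we can restrict the parameters to a dyadic grid with polynomially many digits.

Whether a given rational linear function of the rounded map exceeds a given rational at some grid point is a question in NP. Bisection with an NP oracle thus approximates the maximum of any functional (4), with error $O(2^{-k})$ times the sum of the moduli of its coefficients.

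For formulas of a given length, supply as advice the rounded maps for all of the polynomially many values of $m$ that can occur in Lemma 11. A polynomially large $k$ then answers both queries in the proof of Theorem 12. Hence $\mathrm{PSPACE}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$.

In particular, $\Pi_2^p\subseteq\Sigma_2^p/\mathrm{poly}$. By Yap's theorem [17], this inclusion implies $\Sigma_4^p=\Pi_4^p$. ∎

The theorem allows any dependence of the coefficients on $h$, and it does not require the Taylor models to be computable or to come from auxiliary inputs.

## 5 Conclusions

We have shown that the quadratic number of order conditions does not measure the cost of a tight third-order step. For auxiliary inputs that stay in the box, the worst-case number of switchings has the exact exponential rate $\sqrt3$ per input. For arbitrary Taylor models, exponential size suffices for the systems (9), and polynomial size does not unless the polynomial hierarchy collapses.

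The lower bounds concern a single step, with $h\to0$ for each fixed $m$. The constants $\kappa_m$ and $r_m-1$ in Theorem 7 may be extremely small. The results do not limit one-sided estimates with a fixed overshoot, such as those of [18], and they make no claim about the accumulation of errors over many steps. We leave open the correct polynomial factor in $N(m)$, and whether the lower bound for Taylor models holds unconditionally.
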